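\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pf}{\noindent\textbf{Proof: }}
\newcommand{\QED}{\par\noindent\textbf{Q.E.D.}\medskip}

\begin{document}

\title{False Minima in the Canonical Forms of Multivariate ARMA Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The stable and invertible systems with given Kronecker indices form a manifold, parametrized by the ARMA canonical (echelon) form. The limiting Gaussian likelihood criterion is studied on this manifold, the true system being assumed to belong to it. It is shown that the criterion is free of false local minima for every true system if and only if the nonzero indices are nonincreasing and differ by at most one. For all other indices, false minima occur for a nonempty open set of true systems. With the bivariate indices $(N,2N)$ there can be $2^N-1$ of them, in disjoint regions which trap the gradient flow of every Riemannian metric; the number of such regions is at most $2^{O(N\log N)}$. The lower bound also holds for the squared distances between Markov parameters and between autocovariances. If the condition on the indices fails and, in addition, the first index is zero, the false minima of the likelihood criterion can be arbitrarily worse than the true one.

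\medskip\noindent MSC-class: 93B30; 93B10; 93E12; 62M10
\end{abstract}

\section{Introduction}

A multivariate ARMA model is traditionally built in two stages. The Kronecker indices of the series are determined first, and the likelihood is then maximized over the canonical form which has those indices \cite{GD,HD}. The second stage is a local search on a differentiable manifold. Hanzon \cite{HZ} and Peeters \cite{PT} developed such searches along a Riemannian gradient. De Farias Neto \cite{FN} gave integral formulas for the tensors of three metrics which can be used for this purpose. He worked with the systems of a fixed McMillan degree and with those whose indices are all equal, and he pointed to numerical conditioning as a reason to prefer overlapping parametrizations \cite{GW} to canonical ones.

Since every list of indices defines a manifold, one may ask to which lists this approach can be safely extended. A good metric can repair bad conditioning, but it cannot remove a local minimum. The question is therefore whether false minima exist in the most favorable situation, in which the indices are known exactly and the series is infinitely long.

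The known results on this limit are mostly reassuring. \AA str\"om and S\"oderstr\"om \cite{AS} excluded false minima for scalar ARMA models, and Stoica and S\"oderstr\"om \cite{SS} did so for multivariate moving averages. Baratchart and Olivi \cite{BO} proved that a system of degree $n$ is the only critical point, among the systems of degree $n$, of the squared $H^2$ distance to itself. In filtering and control, stationary points which are minimal realizations of full order are optimal \cite{TZ,US}. Simpson and Diehl \cite{SD} recently proved unimodality when the Kalman gain is the unknown, while noting that a badly chosen parametrization may create artificial minima. False minima are known for some scalar input--output structures \cite{SO} and in finite samples (see \cite{AR}). None of these works settles the case of the canonical forms with non-generic indices, and we know of no earlier example for them.

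Here the question is answered for every list of indices. Call a list \emph{balanced} if its nonzero entries are nonincreasing and differ by at most one. For every unbalanced list there is an open set of true systems, having exactly those indices, for which false minima exist. Their number can be exponential in the McMillan degree, already for two series (Theorem \ref{many}). This holds for the likelihood and for the squared distances underlying the three metrics of \cite{FN}. If the first index of an unbalanced list is zero, which amounts to having an observed white input, the determinant of the prediction error covariance at the false minima can exceed the optimal one by any prescribed factor (Theorem \ref{bad}).

For balanced lists, the true system is the only stationary point of the likelihood (Theorem \ref{good}). This converse is included to show that the classification is exact. Apart from the treatment of zero indices, its proof adapts known ideas: the optimal projection equations \cite{BH} and the notion of informativity of \cite{US}.

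\section{Definitions}

A \emph{system} is a real rational $m\times m$ matrix $H(z)=I+\sum_{t\ge1}H_tz^{-t}$. It is \emph{stable} if its poles lie in $|z|<1$ or, equivalently, if its Markov parameters $H_t$ are square summable. It is \emph{invertible} if $H^{-1}$ is stable. The symbol $\|\cdot\|$ denotes the $\ell^2$ norm of all the coefficients of a matrix, sequence or series, and $\int$ denotes the mean over the unit circle.

Let $h_j=(h_j(t))_{t\ge0}$ be the sequence whose term $h_j(t)$ is the $j$-th row of $H_{t+1}$, and let $\sigma$ be the shift, $(\sigma h)(t)=h(t+1)$. The \emph{minimal polynomial} of a sequence $h$ is the monic polynomial $p$ of least degree with $p(\sigma)h=0$. The rows of the Hankel matrix of $H$ are the sequences $\sigma^sh_j$, arranged in the order
\[
(s,j)\prec(s',j')\quad\text{if } s<s', \text{ or if } s=s' \text{ and } j<j'.
\]
A row is \emph{retained} if it is not a linear combination of earlier rows. The retained rows are those with $s<n_j$, where $\nu=(n_1,\dots,n_m)$ is the list of \emph{Kronecker indices}. The McMillan degree is $n=\sum n_j$, assumed positive.

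Write $M_\nu$ for the set of stable systems with indices $\nu$, and $S_\nu$ for its open subset of invertible systems. The following facts about the canonical form are standard (\cite{GD}; \cite{HD}, Section 2.5). With the topology of convergence of each Markov parameter, $M_\nu$ is homeomorphic to an open subset of a Euclidean space of dimension at most $2mn$. In these coordinates there is a minimal realization $H=I+C(zI-A)^{-1}K$ in which every entry of $A,K,C$ is $0$, $1$ or a coordinate. In particular, convergence in $M_\nu$ implies uniform convergence on the unit circle.

The observed series is $y=H^\circ e$, where $H^\circ\in S_\nu$ and $e$ is a Gaussian white noise with covariance $R>0$. A model $H\in S_\nu$ has residuals $\varepsilon=H^{-1}y$, with covariance $\Sigma=\E\varepsilon_t\varepsilon_t^T$. Up to normalization, the limit of the negative log-likelihood, with the noise covariance concentrated out, is
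\begin{equation}
J(H)=\log\det\Sigma-\log\det R .
\end{equation}
The three inner products used in \cite{FN} give three other criteria:
\[
J_1=\|H-H^\circ\|^2,\qquad J_2=\sum_{s\ge0}\|\Gamma_s-\Gamma^\circ_s\|^2,\qquad J_3=\sum_{s\in\mathbb Z}\|\Gamma_s-\Gamma^\circ_s\|^2,
\]
where $\Gamma_s$ and $\Gamma_s^\circ$ are the autocovariances of $He$ and $H^\circ e$. All four criteria are nonnegative on $S_\nu$ and vanish only at $H^\circ$. Any other local minimum on $S_\nu$ is called \emph{false}.

\begin{definition}
A trap for a continuous function on a manifold is a compact set $U$ containing a point at which the function is smaller than at every point of the boundary $\partial U$.
\end{definition}

A trap has a local minimum in its interior. A continuous descent path which starts in $U$, below the least boundary value, never leaves $U$. This applies to the gradient flow of any Riemannian metric. Moreover, $U$ remains a trap after a uniformly small perturbation of the function.

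For a component $i$ and an integer $k$ with $1\le k\le n_i$, put
\begin{equation}
L(i,k)=\{j:\ n_j\ge1,\ (n_j,j)\prec(n_i-k,i)\},\qquad N(i,k)=\sum_{j\in L(i,k)}n_j .
\end{equation}
The list $\nu$ is balanced exactly when $N(i,1)=0$ for all $i$ with $n_i\ge1$. Equivalently, after the components of index zero are discarded, the retained rows are the first $n$ rows of the Hankel matrix. Thus $(2,2)$, $(2,1)$ and $(2,0,1)$ are balanced, whereas $(1,2)$, $(3,1)$ and $(0,1,2)$ are not.

\section{Why balanced indices give no false minima}

\begin{theorem}\label{good}
If $\nu$ is balanced and $H^\circ\in S_\nu$, then $H^\circ$ is the only stationary point of $J$ on $S_\nu$.
\end{theorem}

\pf Let $H$ be stationary, with minimal realization $(A,K,C)$. The matrix $F=A-KC$ is stable, and
\[
\xi_{t+1}=F\xi_t+Ky_t,\qquad \varepsilon_t=y_t-C\xi_t .
\]
The spectral density of $y$ is positive definite, so minimality gives
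\[
\Pi=\E\xi_t\xi_t^T>0,\qquad P=\sum_{s\ge0}(F^T)^sC^T\Sigma^{-1}CF^s>0 .
\]
With $\lambda_t=\sum_{s\ge0}(F^T)^sC^T\Sigma^{-1}\varepsilon_{t+s}$, differentiation yields
\[
-\tfrac12\,dJ=\E\,\varepsilon_t^T\Sigma^{-1}dC\,\xi_t+\E\,\lambda_{t+1}^T(dF\,\xi_t+dK\,y_t).
\]

The indices can be read from the rows of $C,CF,CF^2,\dots$, because $CA^s-CF^s$ has its rows in the span of the earlier blocks. If $n_j=0$, the row $(s,j)$ depends on earlier rows whatever $F$ is. The first $n$ of the other rows stay independent when $F$ is perturbed. As $\nu$ is balanced, all small variations of $F$ and $K$ thus remain in $S_\nu$. So does the multiplication of $C$ on the left by a lower triangular matrix close to $I$. Stationarity therefore gives
\begin{equation}\label{stat}
\lambda_{t+1}\perp\xi_t,\,y_t,\qquad \E(\Sigma^{-1}\varepsilon_t)_a(C\xi_t)_b=0\quad(b\le a).
\end{equation}
The state equation then shows that $\lambda_t\perp\xi_t$ as well.

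Let $\mathcal P_t$ be the closed span of the components of the $y_s$ with $s<t$. Let $\mathcal X_t,\mathcal Y_t\subset\mathcal P_t$ be spanned, respectively, by the components of $\xi_t$ and of the minimal state of the true system. Both have dimension $n$. Each $\phi$ in $\mathcal O_t=\mathcal P_t\ominus\mathcal Y_t$ is orthogonal to all $y_s$ with $s\ge t$. Hence
\begin{equation}\label{obs}
\E\lambda_{t+s}\phi=-PF^s\,\E\xi_t\phi\qquad(\phi\in\mathcal O_t,\ s\ge0).
\end{equation}
If $\phi\in\mathcal X_t\cap\mathcal O_t$, this gives $\E\xi_t\phi=0$, so $\phi=0$. Thus $\mathcal P_t$ is the direct sum of $\mathcal X_t$ and $\mathcal O_t$.

Suppose that $\phi\in\mathcal P_t$ is orthogonal to $\lambda_t$. Its component in $\mathcal X_t$ is orthogonal to $\lambda_t$ and $\lambda_{t+1}$. Its component in $\mathcal O_t$ is then orthogonal to $\lambda_t$ and, by (\ref{obs}), to $\lambda_{t+1}$. So $\phi\perp\lambda_{t+1}$. Starting from $y_s\perp\lambda_{s+1}$, induction gives $\lambda_t\perp\mathcal P_t$. By (\ref{obs}) again, $\mathcal X_t\perp\mathcal O_t$, that is, $\mathcal X_t=\mathcal Y_t$.

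Consequently $y_t=C^\circ\xi_t+e_t$, where $C^\circ$ is the true output matrix in a suitable basis. Put $D=\Sigma^{-1}(C^\circ-C)$. The vector $C^T\Sigma^{-1}\varepsilon_t=\lambda_t-F^T\lambda_{t+1}$ is orthogonal to $\xi_t$. Together with (\ref{stat}), this gives
\begin{equation}\label{tri}
C^TD=0,\qquad (D\Pi C^T)_{ab}=0\quad(b\le a).
\end{equation}

Suppose that $D\ne0$, and let $D_j$ be its last nonzero row. Denote the first $j$ rows of a matrix by the subscript $[j]$, and the leading $j\times j$ block of $\Sigma$ by $\Sigma_j$. Then
\[
C^\circ_{[j]}=C_{[j]}+\Sigma_jD_{[j]},\qquad D_{[j]}^TC_{[j]}=0 .
\]
If $C^\circ_{[j]}x=0$, multiplication by $(D_{[j]}x)^T$ shows that $D_{[j]}x=0$, and then $C_{[j]}x=0$. The matrices $C^\circ_{[j]}$ and $C_{[j]}$ have the same rank, namely the number of nonzero indices among $n_1,\dots,n_j$. So they have the same kernel, and $D_j$ lies in the row space of $C_{[j]}$. Now (\ref{tri}) gives $D_j\Pi D_j^T=0$, a contradiction. Hence $C=C^\circ$, $\varepsilon=e$ and $H=H^\circ$.
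\QED

\section{The systems with a prescribed first column}

The examples will be built in two steps. Barriers are first found inside a subset of $M_\nu$ on which the first column of $H$ is fixed. That column is then given so much weight that the barriers cannot be bypassed.

Fix $i$ and $k$ with $N=N(i,k)\ge1$, and write $L=L(i,k)$ and $r=n_i-k$. Note that $i\notin L$ and $r\ge1$. Put $n_i'=r$, and $n'_j=n_j$ for $j\ne i$. Given $0<\tau<1/2$, choose monic polynomials $\alpha_j$ of degrees $n_j'$ whose roots, taken together, are distinct points of $(0,\tau)$. Let
\[
\alpha=\prod_{j\in L}\alpha_j=\prod_{l=1}^N(z-\zeta_l),\qquad \zeta_1<\dots<\zeta_N .
\]
Given also $c>0$, associate to each system the sequences
\[
u_j=\alpha_j(\sigma)h_j\quad(j\ne i),\qquad u_i=\alpha_i(\sigma)h_i+c\sum_{j\in L}h_j,\qquad v=(\alpha\alpha_i)(\sigma)h_i .
\]
Say that $H$ has \emph{first column $f$} if the first entry of $h_j(t)$ is
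\[
f_j(t)=\sum_{\alpha_j(x)=0}x^t\quad(j\neq i),\qquad
f_i(t)=\sum_{\alpha_i(x)=0}x^t-c\sum_{l=1}^N\frac{\zeta_l^{\,t}}{\alpha_i(\zeta_l)} .
\]
This choice has two properties. First, the first entries of all the $u_j$ vanish. Second, the sequences $\sigma^sf_j$ with $s<n_j'$ are linearly independent. Indeed, in a relation $\sum p_j(\sigma)f_j=0$ with $\deg p_j<n'_j$, the exponentials belonging to $\alpha_i$ force $p_i=0$, and those belonging to $\alpha_j$ then force $p_j=0$.

Let $Z$ be the closed subset of $M_\nu$ formed by the systems with first column $f$. For $j\ne i$, let $k_j$ be the number of $s\in\{0,\dots,k-1\}$ with $(r+s,i)\prec(n_j,j)$. Thus $k_j=0$ for $j\in L$.

\begin{lemma}\label{slice}
A system with first column $f$ has indices $\nu$ if and only if $u_i$ has a minimal polynomial $d$ of degree $k$ and, for each $j\ne i$, the sequence $u_j$ lies in the span of the $\sigma^su_i$ with $s<k_j$.
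\end{lemma}

\pf For all $j$ and all $s\ge0$, replace the row $(n_j'+s,j)$ of the Hankel matrix by $\sigma^su_j$. This adds to it a combination of earlier rows, so the retained positions do not change. The new rows have zero first entries, while the first entries of the remaining rows form independent sequences. Hence all the remaining rows are retained, and a new row is retained exactly when it is independent of the earlier new rows.

The indices are therefore $\nu$ exactly when the retained new rows are $u_i,\dots,\sigma^{k-1}u_i$. This implies the stated conditions. The converse follows by applying powers of $\sigma$ to the stated relations.
\QED

For $H\in Z$ one has $u_j=0$ for $j\in L$. It follows that
\begin{equation}\label{ann}
v=\alpha(\sigma)u_i,\qquad (d\alpha\alpha_i)(\sigma)h_i=0,\qquad (d\alpha_j)(\sigma)h_j=0\quad(j\ne i).
\end{equation}
The barriers will be the $N$ hyperplanes $d(\zeta_l)=0$ in the space of monic polynomials of degree $k$. The next lemma shows that the $i$-th row of the model loses one degree on each of them.

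\begin{lemma}\label{wall}
The polynomial $d$ depends continuously on $H\in Z$. Let $H$ be a coefficientwise limit of elements of $Z$ for which $v,\sigma v,\dots,\sigma^{k-1}v$ are independent. Then $H$ is a system with indices $\nu$, and $d(\zeta_l)\ne0$ for all $l$.
\end{lemma}

\pf If $u_i,\dots,\sigma^{k-1}u_i$ are independent, some $k\times k$ minor of their entries is nonzero. By Cramer's rule, the coefficients of the relations in Lemma \ref{slice} then converge along any sequence in $Z$ tending to $H$. This proves the continuity.

The identity $v=\alpha(\sigma)u_i$ passes to limits, so the hypothesis on $v$ implies the independence just used. Thus the limit satisfies the conditions of Lemma \ref{slice}, and it is rational by (\ref{ann}). Finally, if $d=(z-\zeta_l)d'$, then $d$ divides $d'\alpha$. This gives $d'(\sigma)v=0$ with $\deg d'=k-1$, contrary to the hypothesis.
\QED

Away from the hyperplanes, an entry of the $i$-th row can be prescribed at little cost to the other rows, provided that $c$ is large.

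\begin{lemma}\label{fill}
Let $d$ be monic of degree $k$, coprime to $\alpha$, with roots in $|z|<1$. Let $w$ be a scalar sequence such that $(\alpha\alpha_i)(\sigma)w$ has minimal polynomial $d$, and let $2\le b\le m$. Then $Z$ contains a system, with polynomial $d$, whose Markov parameters outside the first column are $w$ in the position $(i,b)$, $\kappa_j/c$ in the positions $(j,b)$ with $j\in L$, and zero elsewhere. The sequences $\kappa_j$ decay exponentially and do not depend on $c$. They vanish if $d(\sigma)w=0$.
\end{lemma}

\pf The sequence $\alpha_i(\sigma)w$ is annihilated by $(d\alpha)(\sigma)$. By coprimality it can be written uniquely as $u-\sum_{j\in L}\kappa_j$, with $d(\sigma)u=0$ and $\alpha_j(\sigma)\kappa_j=0$. For the system described, $u_j=0$ when $j\ne i$, and the only nonzero entry of $u_i$ is $u$. Since $\alpha(\sigma)u=(\alpha\alpha_i)(\sigma)w$, the minimal polynomial of $u$ is $d$. The system is stable, and Lemma \ref{slice} applies. The last assertion follows from the uniqueness of the decomposition.
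\QED

The second step is the usual penalty argument, in the following form.

\begin{lemma}\label{pen}
Let $Y$ be a closed subset of a manifold $X$. Let $\Psi_T$ be continuous functions on $X$, nondecreasing in $T$, which equal a fixed function $\psi$ on $Y$ and tend to infinity at every point outside $Y$. Suppose that $Y_\ell=\{x\in Y:\psi(x)\le\ell\}$ contains finitely many disjoint compact sets $Q_a$, each open in $Y_\ell$ and each having a point where $\psi<\ell$. Then the $Q_a$ have disjoint compact neighborhoods in $X$, as small as desired, which are traps for $\Psi_T$ for all large $T$.
\end{lemma}

\pf The set $Y_\ell\setminus Q_a$ is closed. Choose small disjoint compact neighborhoods $U_a$ of the $Q_a$ such that $U_a\cap Y_\ell=Q_a$. Then $\partial U_a$ misses $Y_\ell$, so it is covered by the increasing open sets $\{\Psi_T>\ell\}$. Being compact, it is contained in one of them.
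\QED

\begin{example}\rm
The smallest case, $\nu=(1,2)$ with $i=2$ and $k=1$, can be computed by hand. Lemma \ref{slice} uses only the two properties of $f$, so here one may take $\alpha_1=\alpha_2=z$ and $c=2$, with $Z$ formed by the systems
\[
H(z)=I+\begin{pmatrix} z^{-1}& x_1z^{-1}\\[2pt] -2z^{-2}& x_2z^{-1}-2x_1z^{-2}+\dfrac{x_3}{z(z-\lambda)}\end{pmatrix},\qquad x_3\ne0,\quad|\lambda|<1 .
\]
The squared distance to the point $x_1=x_2=0$, $x_3=1$, $\lambda=1/2$ is
\[
x_1^2+x_2^2+(x_3-2x_1-1)^2+\sum_{t\ge1}(x_3\lambda^t-2^{-t})^2 .
\]
Its infimum over $x_1,x_2,x_3$ equals
\[
\frac8{15}-\frac{4(1+2\lambda)^2(1-\lambda^2)}{5(2-\lambda)^2(1+4\lambda^2)} .
\]
This vanishes at $\lambda=1/2$ and takes its largest value at $\lambda=-1/2$ and at $\lambda=\pm1$. So there is a second minimum on $Z$, with $\lambda$ between $-1$ and $-1/2$.
\end{example}

\section{False minima}

\subsection{How many there can be}

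\begin{theorem}\label{many}
Let $1\le k\le n_i$ and $N=N(i,k)\ge1$. There are a nonempty open set of pairs $(H^\circ,R)$, with $H^\circ\in S_\nu$, and
\[
\binom N0+\binom N1+\dots+\binom Nk
\]
pairwise disjoint subsets of $S_\nu$ which are traps for $J$, $J_1$, $J_2$ and $J_3$ for all these pairs. For each criterion, all but at most one of the traps contain a false minimum.
\end{theorem}

\pf Put $\rho=2^{-n}/(2k)$ and choose $\tau$ so small that
\begin{equation}\label{tau}
(1-\tau)^{-n}\big((1-\tau)^{-k}-1\big)<\rho .
\end{equation}
Fix the polynomials $\alpha_j$. The number $c$ will be chosen below.

\emph{The reference system.} Let $\gamma$ be the scalar sequence equal to $1$ at $t=k-1$ and to $0$ elsewhere. Since $(\alpha\alpha_i)(0)\neq0$, there is a sequence $w^\circ$ with $\sigma^kw^\circ=0$ and $(\alpha\alpha_i)(\sigma)w^\circ=\gamma$. Lemma \ref{fill}, with $d=z^k$ and $b=2$, gives a system $\bar H\in Z$. Its only nonzero sequence of Markov parameters outside the first column is $w^\circ$. Let
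\[
Q=\{H\in Z:\ \|H-\bar H\|\le\rho\}.
\]

\emph{The set $Q$ is compact and avoids the hyperplanes.} Every sequence in $Q$ has a subsequence converging coefficientwise to some $H$ with $\|H-\bar H\|\le\rho$. The operator $(\alpha\alpha_i)(\sigma)$ has norm at most $2^n$ on $\ell^2$. So the second entry $v_2$ of the sequence $v$ of $H$ satisfies $\|v_2-\gamma\|\le1/(2k)$. The matrix $(v_2(s+t))_{0\le s,t<k}$ then differs from a permutation matrix by at most $1/2$ in operator norm, and is invertible.

By Lemma \ref{wall}, $H$ is a system with indices $\nu$. Its Markov parameters are square summable, so $H\in Q$. The same lemma shows that the numbers $d(\zeta_l)$ never vanish on $Q$. Their signs therefore divide $Q$ into disjoint compact sets which are open in $Q$.

\emph{Many sign patterns occur.} Put $\zeta_{N+1}=\tau$ and choose $\lambda_l\in(\zeta_l,\zeta_{l+1})$. For each subset $S\subset\{1,\dots,N\}$ with $|S|\le k$, let
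\[
d_S(z)=z^{k-|S|}\prod_{l\in S}(z-\lambda_l).
\]
The sign of $d_S(\zeta_l)$ is $(-1)^{|S\cap\{l,\dots,N\}|}$, so different subsets give different patterns.

Define $\gamma_S$ by $\sum_t\gamma_S(t)x^t=x^{k-1}/\prod_{l\in S}(1-\lambda_lx)$. It is annihilated by $d_S(\sigma)$ and its first $k$ terms are $0,\dots,0,1$, so its minimal polynomial is $d_S$. Also $\|\gamma_S-\gamma\|\le(1-\tau)^{-k}-1$.

For $0<x<\tau$, the operator $\sigma-x$ on $\ell^2$ has the right inverse $\sigma^*(1-x\sigma^*)^{-1}$, of norm at most $(1-\tau)^{-1}$. By (\ref{tau}), there is thus a sequence $w_S$ with
\[
(\alpha\alpha_i)(\sigma)w_S=\gamma_S,\qquad\|w_S-w^\circ\|<\rho .
\]
Lemma \ref{fill} completes it to a system $H_S\in Z$ with polynomial $d_S$, and
\[
\|H_S-\bar H\|^2=\|w_S-w^\circ\|^2+O(c^{-2}).
\]
Fix $c$ so large that this is less than $\rho^2$ for every $S$.

\emph{Weighting the first column.} For $T>0$ let $E_T=\operatorname{diag}(\sqrt T,1,\dots,1)$ and
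\[
\Psi_T(H)=\|(H-\bar H)E_T\|^2 .
\]
Apply Lemma \ref{pen} with $X=M_\nu$, $Y=Z$ and $\ell=\rho^2$. For some $T$, now fixed, it gives disjoint traps $U_S$ for $\Psi_T$, one for each subset $S$.

\emph{Passing to the four criteria.} For $\eta>0$, the map $\Lambda H=I+\eta(H-I)E_T$ preserves the linear relations among the Hankel rows. It is therefore a homeomorphism of $M_\nu$. For small $\eta$, it sends $\bar H$ and all the $U_S$ into $S_\nu$.

Take $H^\circ=\Lambda\bar H$ and $R=I$, and write $\Delta=(H-\bar H)E_T$. The series $(\Lambda H)^{-1}H^\circ-I$ has no constant term and equals $-\eta\Delta+O(\eta^2)$. Hence the residual covariance of $\Lambda H$ is $I+\eta^2\int\Delta\Delta^*+O(\eta^3)$. The spectral densities of $\Lambda H$ and $H^\circ$ differ by $\eta(\Delta+\Delta^*)+O(\eta^2)$. These estimates are uniform on compact subsets of $M_\nu$.

Thus each of $J$, $J_1$, $J_2$ and $J_3/2$, evaluated at $\Lambda H$, equals $\eta^2\Psi_T(H)+O(\eta^3)$. For small $\eta$, the sets $\Lambda U_S$ are traps for all four. By continuity they remain so for all nearby pairs $(H^\circ,R)$. At most one of them contains $H^\circ$.
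\QED

Taking $k=1$ and recalling Theorem \ref{good}, one obtains the classification.

\begin{corollary}
The criterion $J$ has no false minimum on $S_\nu$, for all $H^\circ\in S_\nu$ and all $R>0$, if and only if $\nu$ is balanced.
\end{corollary}

\begin{example}\rm
For $\nu=(N,2N)$, the choice $i=2$, $k=N$ gives $2^N=2^{n/3}$ traps. For $\nu=(1,\dots,1,m)$, the choice $i=m$, $k=m-1$ gives $2^{m-1}$. The order of the indices also matters: for $p\ge2$, the list $(p,p-1)$ is balanced, while $(p-1,p)$ admits $p$ traps.
\end{example}

For two series, the exponent $n/3$ cannot be improved by more than a logarithmic factor.

\begin{proposition}
For every $\nu$, $H^\circ\in S_\nu$ and $R>0$, the number of pairwise disjoint traps for $J$ in $S_\nu$ is at most $(2mn)^{O(mn)}$.
\end{proposition}

\pf Use the canonical coordinates, whose number is $D\le2mn$. The joint covariance of the true state and of $\xi_t$ solves a Lyapunov equation. This is a linear system of size $4n^2$, nonsingular on $S_\nu$, whose coefficients have bounded degree in the coordinates. So $\det\Sigma=P_1/P_2$, where the polynomials $P_1,P_2$ have degree $O(mn^2)$ and $P_2$ has no zero on $S_\nu$.

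Adding a variable $x$ with $xP_2=1$ identifies the critical set of $P_1/P_2$ with a real algebraic subset of $\mathbb R^{D+1}$, defined by equations of degree at most $\delta=O(mn^2)$. By Milnor's theorem \cite{MI}, such a set has at most $\delta(2\delta-1)^D$ connected components. The function is constant on each component, since any two points of a component are joined in it by a piecewise smooth path. The component through a minimizer in a trap cannot meet the boundary of that trap, and so lies inside it. Disjoint traps thus contain distinct components.
\QED

\subsection{How bad they can be}

The true systems of Theorem \ref{many} are close to white noise, and the values of $J$ in its traps are small. This need not be so in general. Suppose that $n_1=0$, so that the first component of $y$ is a white noise acting as an observed input to the others.

\begin{theorem}\label{bad}
Let $n_1=0$, $1\le k\le n_i$ and $N=N(i,k)\ge k$. For every $\beta>0$ there is a nonempty open set of pairs $(H^\circ,R)$, with $H^\circ\in S_\nu$, for which $J$ has $\binom Nk$ pairwise disjoint traps in $S_\nu$, with $J>\beta$ throughout each of them.
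\end{theorem}

With $k=1$, this covers every unbalanced list beginning with zero. For $\nu=(0,2k,3k)$ it gives $\binom{2k}k$ traps. The proof needs a bound on how well a model can predict when one of its rows has low degree. The bound is an instance of the fact that relative entropy decreases on passing to a marginal.

\begin{lemma}\label{marg}
Let a true system, driven by noise of covariance $I$, and a model $H$ of the same size be both stable and invertible. Suppose that the true spectral density $\Phi$ satisfies $\int\log\Phi_{ii}=0$. If $\pi(\sigma)h_i=0$, where $\pi$ is monic with roots in $|z|<1$, then
\[
\det\Sigma\ \ge\ 4^{-\deg\pi}\int|\pi|^2\,\Phi_{ii}.
\]
\end{lemma}

\pf Let $\widehat\Phi=H\Sigma H^*$, let $x_a$ be the eigenvalues of $\widehat\Phi^{-1}\Phi$, and put $g(x)=x-1-\log x$. One has $\int\tr\widehat\Phi^{-1}\Phi=\tr I$. Jensen's formula gives $\int\log\det\Phi=0$ and $\int\log\det\widehat\Phi=\log\det\Sigma$. Hence $\log\det\Sigma=\int\sum_a g(x_a)$.

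The ratio $\Phi_{ii}/\widehat\Phi_{ii}$ lies between the least and the largest $x_a$, and $g$ is convex and nonnegative. So $\log\det\Sigma\ge\int g(\Phi_{ii}/\widehat\Phi_{ii})$.

The $i$-th row of $\pi H$ is a polynomial of degree at most $\deg\pi$. By the Fej\'er--Riesz theorem, $|\pi|^2\widehat\Phi_{ii}=s|p|^2$, with $s>0$ and $p$ monic of degree $\deg\pi$ with roots in $|z|<1$. Writing $B=\int|\pi/p|^2\Phi_{ii}$, one finds
\[
\int g(\Phi_{ii}/\widehat\Phi_{ii})=B/s-1+\log s\ \ge\ \log B .
\]
Finally, $|p|\le2^{\deg\pi}$ on the unit circle.
\QED

\noindent\textbf{Proof of Theorem \ref{bad}: }Put $q=N+n_i$, the degree of $d\alpha\alpha_i$. Choose $\tau\in(0,1/2)$ and $\theta\in(0,1)$ with
\[
(1-\tau)^{2q}>8/9,\qquad(1+\theta)^{2q}>4^q/2,
\]
and fix the $\alpha_j$. Put $\zeta_0=-1/2$ and choose a positive $\lambda_l$ in each interval $(\zeta_{l-1},\zeta_l)$. For $S\subset\{1,\dots,N\}$ with $|S|=k$, let $d_S=\prod_{l\in S}(z-\lambda_l)$ and $\pi_S=d_S\alpha\alpha_i$. Let $\mathcal D_S$ be the compact set of the polynomials $\prod_{l\in S}(z-x_l)$ with $\zeta_{l-1}\le x_l\le\zeta_l$.

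\emph{The true system.} For $\tau<\mu<1$, let $\varphi=|z-\mu|^{-2k}$ on the unit circle and $V=\int\varphi$. As $\mu\to1$, $V$ tends to infinity and the probability density $\varphi/V$ concentrates at $z=1$. So $V^{-1}\int|\pi|^2\varphi\to\pi(1)^2$, uniformly over the monic $\pi$ of degree at most $q$ with roots in $[-1/2,\tau]$. For such $\pi$ one has $\pi(1)^2\ge(1-\tau)^{2q}$, and $\pi(1)^2\ge\frac94(1-\tau)^{2q}$ if $\pi(-1/2)=0$. Fix $\mu$ so close to $1$ that, for all such $\pi$,
\begin{equation}\label{low}
\int|\pi|^2\varphi>\tfrac89V,\qquad\text{and}\quad\int|\pi|^2\varphi>2V\ \text{ if }\pi(-1/2)=0,
\end{equation}
and also so that, for all $S$,
\begin{equation}\label{up}
\int\Big|\frac{\pi_S}{(z+\theta)^q}\Big|^2\varphi<2\cdot4^{-q}V,\qquad \tfrac89\,4^{-q}V>e^\beta .
\end{equation}

Denote by $H'$ the block of $H$ formed by the rows and columns $2,\dots,m$. Let $H^\circ$ have first column $f$ and first row $(1,0,\dots,0)$. Let $H^{\circ\prime}$ be diagonal, with entry $z^k/(z-\mu)^k$ in the position $(i,i)$ and $1$ in the others. By Lemma \ref{fill}, with $d=(z-\mu)^k$ and $b=i$, the system $H^\circ$ belongs to $Z$ for every $c$. It is invertible. Take $R=\operatorname{diag}(T,1,\dots,1)$.

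Every $H\in S_\nu$ has first row $(1,0,\dots,0)$, because $n_1=0$. Its first residual is therefore the first component $e^{(1)}$ of the noise. The other residuals are
\[
H'^{-1}\Delta\,e^{(1)}+H'^{-1}H^{\circ\prime}e',
\]
where $e'$ is the rest of the noise and $\Delta$ is the first column of $H^\circ-H$ without its top entry. As $\Delta$ has no constant term,
\begin{equation}\label{JT}
J=\log\det(T\,\Omega+\Sigma'),\qquad \Omega=\int (H'^{-1}\Delta)(H'^{-1}\Delta)^*,
\end{equation}
where $\Sigma'$ is the covariance of $H'^{-1}H^{\circ\prime}e'$. Thus $J$ is nondecreasing in $T$. It equals $\psi=\log\det\Sigma'$ on $Y=Z\cap S_\nu$, and tends to infinity elsewhere. Put $\ell=\log(2\cdot4^{-q}V)$ and
\[
Q_S=\{H\in Y:\ \psi(H)\le\ell,\ d\in\mathcal D_S\}.
\]
It remains to check the hypotheses of Lemma \ref{pen}.

\emph{Each $Q_S$ has a point with $\psi<\ell$.} The Markov parameters of $(z+\theta)^q/\pi_S$ form a sequence $w$ with minimal polynomial $\pi_S$. Apply Lemma \ref{fill} to $w$, with $d=d_S$ and $b=i$. The resulting $H'$ differs from the identity only in its column $i$. Its determinant is $(z+\theta)^q/\pi_S$, so the system belongs to $Y$. As $c\to\infty$, the off-diagonal entries of $H'$ tend uniformly to zero on the unit circle, and $\det\Sigma'$ tends to the integral in (\ref{up}). Fix $c$ so large that $\psi<\ell$ at all these systems.

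\emph{Each $Q_S$ is compact.} On $Q_S$ one has $\Sigma'\ge I$ and $\det\Sigma'\le e^\ell$, so $\Sigma'$ is bounded. The spectral density of $H^{\circ\prime}e'$ is at least $4^{-k}I$, so $\|H'^{-1}\|$ is bounded too. From any sequence in $Q_S$ one can thus extract a subsequence along which $H'^{-1}$ converges coefficientwise to a square summable series $W$, and the polynomials $d$ converge to some $d\in\mathcal D_S$.

The blocks $H'$ then converge coefficientwise to $W^{-1}$. By (\ref{ann}) they have the denominators $d\prod_j\alpha_j$, with roots in $[-1/2,\tau]$. So the limit is a stable system and the convergence is uniform on the unit circle. The inverse $W$ is rational and square summable, hence stable. The limit $H$ of the full systems is therefore stable and invertible, and $\psi(H)\le\ell$.

The minimal polynomial $d'$ of its sequence $v$ divides $d$, and $\pi=d'\alpha\alpha_i$ satisfies $\pi(\sigma)h_i=0$. If $d'\neq d$, then $\deg\pi\le q-1$. Lemma \ref{marg}, applied to $H'$ and $H^{\circ\prime}$, and (\ref{low}) would then give
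\[
\det\Sigma'>\tfrac{32}9\,4^{-q}V>e^\ell .
\]
Hence $d'=d$. By Lemma \ref{wall}, $H$ has indices $\nu$, and so $H\in Q_S$.

\emph{The $Q_S$ are disjoint and open in $Y_\ell$.} The preceding argument applies to any $H\in Q_S$, and Lemma \ref{wall} gives $d(\zeta_l)\ne0$ for $1\le l\le N$. Lemma \ref{marg} and the second inequality in (\ref{low}) give $d(\zeta_0)\ne0$. So $d$ has one simple root in each open interval $(\zeta_{l-1},\zeta_l)$ with $l\in S$. This property determines $S$ and is preserved by small changes of $d$.

Finally, Lemma \ref{marg}, (\ref{low}) and (\ref{up}) give $\psi>\beta$ on $Q_S$, and hence on a neighborhood of it. For large $T$, Lemma \ref{pen} provides disjoint traps inside these neighborhoods. In them $J\ge\psi>\beta$, by (\ref{JT}). All the inequalities involved are strict and the traps are compact, so the conclusion persists for nearby pairs $(H^\circ,R)$.
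\QED

\begin{remark}\rm
The sample covariance of the residuals converges almost surely to $\Sigma$, uniformly on compact subsets of $S_\nu$ (\cite{LJ}, Chapter 8 and Appendix 2B). So, almost surely, the traps of Theorems \ref{many} and \ref{bad} are also traps for its log-determinant once the series is long enough.
\end{remark}

\section{Conclusions}

Knowing the Kronecker indices exactly does not make the likelihood unimodal. The manifold of systems with equal indices, singled out in \cite{FN}, has no false minima, and this property extends to the balanced lists and to no others. On every other canonical form there are open sets of true systems and of starting points for which the gradient flow fails, whichever metric tensor is used.

This gives a reason for overlapping parametrizations which is independent of conditioning. On the manifold of all stable and invertible systems of degree $n$, the matrices $F$, $K$ and $C$ vary freely, so the proof of Theorem \ref{good} applies. The false minima of $J$ found here are therefore not even stationary points in that larger manifold.

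The examples are constructed ones, and nothing is claimed about how often false minima arise in applications. Two questions are left open. One is whether $J$ can be arbitrarily large at a false minimum when all the indices are positive. The other is the exact growth of the largest number of disjoint traps for two series, which lies between $2^{n/3}$ and $2^{O(n\log n)}$ when $n$ is a multiple of three.

\end{document}
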